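\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Lowering the Storage Penalty in Private Federated Submodel Learning from $1/p$ to $p^{-4/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private federated submodel learning, users read and update one of $M$ submodels held by $N$ non-colluding databases. Database $n$ can store $\mu(n)$ times the size of the model. The schemes of Vithana and Ulukus for this problem have total communication cost at least $4+4/p$, where $p=\sum_n\mu(n)$. Let $p(h)=\sum_n\min\{\mu(n),h\}$. In the same setting, we achieve the cost $4+O(h/p(h)+p(h)^{-4/3})$ for every $h\in(0,1]$ at which $p(h)$ is large. We then consider linear schemes whose users employ fixed codes and download separately whatever they write back. This class contains the earlier schemes and the new one. Within it, for $M\geq3$, we show that the best choice of $h$ gives the optimal excess over $4$ up to an absolute constant factor, for all heterogeneous constraints for which this excess is small. These gains are asymptotic. For small systems we give a second scheme, which needs large $M$ and a short preliminary download in each session. It lowers the costs $5.99$ and $6.16$ in the two worked examples of Vithana and Ulukus to $5.52$ and $5.36$.
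\end{abstract}

\section{Introduction}

In federated learning, many users train a common model on data that stays on their devices. Moving the whole model to and from every user is expensive. Federated submodel learning (FSL) \cite{niu} therefore lets a user fetch and modify only the part of the model that its data concerns. Both the choice of this part and the modification say something about the data. They can be hidden perfectly if the model is secret shared among non-colluding databases \cite{JJ,VUpruw}. The resulting task is called private read-update-write (PRUW).

The basic construction is the ACSA-RW scheme of Jia and Jafar \cite{JJ}. With $R$ databases, each storing $1/K$ times the model, it has reading cost $R/r$ and writing cost $R/w$ for any positive integers with $r+w+K=R-1$. Vithana and Ulukus \cite{VU} extended it to arbitrary storage constraints by mixing such codes on subsets of the databases, using placements from private information retrieval \cite{hetero,utah}. All these schemes pay at least $4/p$ above the base cost $4$, where $p$ is the total storage divided by the model size. Exact limits have since been found for reading and updating coded storage when no index is hidden \cite{JJ24,ZJJ}. We know of no published improvement of the term $4/p$ for the private problem.

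In this paper, we reduce this term to $O(p^{-4/3})$. Our scheme keeps recent updates in a log and merges them into a compact table from time to time. Each merge makes later reads slightly more expensive. It also leaves room for slightly cheaper writes, and the two effects cancel to first order. The model then has to be downloaded and rewritten only after many merges. We prove that the exponent $4/3$, and the dependence on the individual constraints, are optimal within a class of linear schemes. We also give a scheme for small systems, in which the user consults a short directory before reading.

Several ingredients are borrowed. The rational functions in the first scheme are those of \cite{JJ,VU}, and the uploads are packed secret shares \cite{FY}. A holding area with a periodic rewrite is a standard device in oblivious RAM \cite{GO,det}. Directories, private writing, and the combination of oblivious RAM with private retrieval also come from that literature \cite{OS,abraham}. The converse uses a Harder--Narasimhan filtration, which was developed for linear codes in \cite{HN}. It compares index sequences that a database cannot distinguish, in the spirit of \cite{LN}.

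\section{Problem Formulation}

We use the setting of \cite{VU}. The model consists of submodels $W_1,\dotsc,W_M\in\F_q^L$. The content $S_n$ of database $n$ must satisfy $H(S_n)\leq\mu(n)ML$ after every session, where $\mu(n)\in(0,1]$ and entropies are $q$-ary.

Sessions are numbered by a public counter $t$. The user of session $t$ has an index $\theta_t$ and knows nothing about earlier sessions. In the reading phase, it sends a query $Q_n^{[t]}$ to each database and receives one answer from each. The queries depend only on $t$, $\theta_t$ and private randomness. In the writing phase, it has an update $\Delta_t\in\F_q^L$ and sends $U_n^{[t]}$ to database $n$. As in \cite[Eq.~(6)]{JJ}, this upload may depend on the answers. The databases never communicate with each other.

\emph{Privacy and security:} For all $n$ and $t$, the distribution of $(S_n^{[0:t]},Q_n^{[1:t]},U_n^{[1:t]})$ is the same for all values of the initial model, the indices and the updates. This amounts to the three mutual information conditions of \cite{VU}, imposed for every distribution of the inputs.

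\emph{Correctness:} The user recovers the current $W_{\theta_t}$ without error. The session adds $\Delta_t$ to this submodel and leaves the others unchanged.

The total cost $C_T$ is the number of symbols in the answers and uploads of a session, divided by $L$. A cost is achievable if, for each $\varepsilon>0$ and all large $L$, some scheme exceeds it by at most $\varepsilon$. Our queries have length independent of $L$, so counting them would change nothing. We may assume that $q$ is large in the constructions, since symbols can be grouped into elements of an extension field.

The converse concerns the following class.

\begin{definition}\label{def}
A scheme is \emph{fixed-code linear} if it has the following form.
\begin{enumerate}
\item Apart from past queries, database $n$ holds a vector of at most $\mu(n)ML$ symbols. Its answer is a pair $(A_n,Y_n)$ of linear functions of this vector. Its next vector is a linear function of this vector and $U_n$. The coefficients are arbitrary functions of $t$ and $Q_n^{[1:t]}$.
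\item Write $A$, $Y$, $U$ for the concatenations over $n$. The user computes
\begin{align}
W_{\theta_t}=\Lambda_tA,\qquad U=E_t(\Delta_t,Z_t)+F_tY,
\end{align}
where $Z_t$ is fresh uniform noise, independent of the queries, and the linear maps $\Lambda_t,E_t,F_t$ depend only on $t$.
\item In every session, $A$, $Y$, $U$ have lengths $dL$, $yL$, $uL$. Thus $C_T=d+y+u$.
\end{enumerate}
\end{definition}

The vector $Y$ is what the user downloads in order to write back. No structure is imposed on the codes, and submodels may be stored jointly. The schemes of \cite{VU}, and that of \cite{JJ} without dropouts, are fixed-code linear with $y=0$.

\section{Main Result}

Let $p=\sum_n\mu(n)$ and $\bar\mu=\max_n\mu(n)$, and define
\begin{align}
p(h)=\sum_{n=1}^N\min\{\mu(n),h\},\qquad
\cE(\mu)=\inf_{0<h\leq1}\left(\frac{h}{p(h)}+p(h)^{-4/3}\right).
\end{align}

\begin{theorem}\label{thm1}
There is an absolute constant $p_0$ such that, for all $N$, $M$, all storage constraints, and all $h\in(0,1]$ with $p(h)\geq p_0$, fixed-code linear schemes achieve the total cost
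\begin{align}\label{main}
4+(1+o(1))\left(\frac{8h}{p(h)}+\frac{4\cdot6^{2/3}}{p(h)^{4/3}}\right).
\end{align}
The term $o(1)$ tends to zero as $p(h)\to\infty$, uniformly in all other parameters.
\end{theorem}

A non-asymptotic form is given by \eqref{cost}, \eqref{store} and \eqref{fit} below.

\begin{remark}\label{rem1}
Consider any mixture of the schemes of \cite{JJ,VU} that stores a fraction $\eta_i$ of the model with a $(K_i,R_i)$ code, where $R_i\leq R_{\max}$. Component $i$ costs at least $4/(1-1/R_i-K_i/R_i)$. The storage constraint $\sum_i\eta_iR_i/K_i\leq p$ gives $\sum_i\eta_iK_i/R_i\geq1/p$ by convexity. By convexity again, the mixture costs at least
\begin{align}\label{old}
\frac{4}{1-1/R_{\max}-1/p}\geq4+\frac{4}{R_{\max}}+\frac4p.
\end{align}
In \cite[Thm.~1]{VU}, we can take $R_{\max}=\lceil p/\bar\mu\rceil$. The excess over $4$ there is at least $(4+4\bar\mu-o(1))/p$, while \eqref{main} with $h=\bar\mu$ gives $(8\bar\mu+o(1))/p$. The improvement is strict for large $p$ if $\bar\mu$ is bounded away from $1$. The ratio of the excesses is unbounded if also $\bar\mu\to0$. For instance, if all $\mu(n)$ are of order $N^{-1/4}$, the excess falls from $\Omega(N^{-3/4})$ to $O(1/N)$.
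\end{remark}

\begin{remark}
The exponent has a simple explanation. The log fills after about $pM$ sessions, and each merge moves the code rate by about $1/p$. With $J$ merges between rewrites, the rate strays about $J/p$ from its best value $1/2$, which costs about $(J/p)^2$. The rewrites cost about $1/(Jp)$. The two terms balance at $J\approx p^{1/3}$.
\end{remark}

\begin{theorem}\label{thm2}
For $M\geq3$ and arbitrary storage constraints, every fixed-code linear scheme has
\begin{align}
C_T\geq4+10^{-5}\min\{1,\cE(\mu)\}.
\end{align}
Hence, whenever $\cE(\mu)$ is below an absolute constant, the optimal cost in this class is $4+\Theta(\cE(\mu))$, with absolute implied constants.
\end{theorem}

The last result changes the protocol in one respect. Before forming its queries, the user downloads a \emph{directory} whose length is independent of $L$. The privacy, security, correctness and storage requirements stay the same.

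\begin{theorem}\label{thm3}
Let $h\in(0,1]$ and suppose that $p'=p(h)-h>2$. With a directory, every total cost larger than
\begin{align}\label{dircost}
\frac{4p(h)}{p'}\left(1+\frac{1}{2p'-4}\right)
\end{align}
is achievable for all sufficiently large $M$.
\end{theorem}

\begin{remark}
Take $h=\bar\mu$. When \cite[Thm.~1]{VU} suffers no rounding or parity loss, its cost is $\frac{4p}{p'}\big(1+\frac1{p'-1}\big)$. The value \eqref{dircost} is smaller whenever $p'>3$, and it holds without any integrality condition. For the heterogeneous example of \cite{VU}, with $p=4.3$ and $\bar\mu=0.37$, it is below $5.52$, compared with $5.99$. For the homogeneous example, with $N=8$ and $\mu=0.7$, it is below $5.36$, compared with $6.16$.
\end{remark}

\section{Proposed Scheme: Single Round Reading}

This section proves Theorem~\ref{thm1}. We first describe a scheme for $R$ equal databases, and then place copies of it on the $N$ given databases.

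\subsection{General PRUW Scheme}

Choose positive integers $R,K,J,\tau,w_1$, and put
\begin{align}
w_j=w_1+(j-1)(K-1),\qquad r_j=R-2-w_j,\qquad j=1,\dotsc,J.
\end{align}
We require $r_J\geq1$ and $K\leq R$. Fix distinct field elements $\alpha_1,\dotsc,\alpha_R,f_1,\dotsc,f_R$, and extend $f_\ell$ periodically in $\ell$. To store or send a rational function means to store or send its value at $\alpha_n$, for each database $n$.

We work on a \emph{segment}, which consists of the same $L'$ positions of every submodel. Its positions are cut into consecutive \emph{$k$-groups} of size $k$, for several values $k\leq R$. We take $L'$ divisible by all of them. The points $f_\ell$ within a group are distinct. A \emph{sharing} of values $(v_\ell)_{\ell\in G}$ on a $k$-group $G$ is a uniformly random polynomial of degree at most $k$ that equals $v_\ell$ at $f_\ell$ for all $\ell\in G$. Its value at any one $\alpha_n$ is uniform, whatever the $v_\ell$ are.

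The segment passes cyclically through stages $1,\dotsc,J$. Each stage contains $\tau$ writing phases, each with the reading phase that follows it. Thus the stage changes between the reading and writing phases of a session.

\emph{Queries:} The user of session $t$ sends
\begin{align}
Q^{[t]}_{m,\ell}(x)=z_{m,\ell}+\frac{\one\{m=\theta_t\}}{x-f_\ell},\qquad 1\leq m\leq M,\quad1\leq\ell\leq R,
\end{align}
with fresh independent uniform $z_{m,\ell}$. These are also extended periodically in $\ell$.

\emph{Storage:} Let $V_{m,\ell}$ be the model at the start of the current stage. The databases hold a \emph{table} for $V$ and a \emph{log}. In stage $1$, the table has one polynomial $B_{m,G}$ for each $m$ and each $(w_1+1)$-group $G$. It has degree at most $w_1+1$, and $B_{m,G}(f_\ell)=V_{m,\ell}$ for $\ell\in G$. In stage $j\geq2$, the table has, for each $m$ and each $K$-group $G$, a function
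\begin{align}\label{table}
B_{m,G}(x)=\sum_{\ell\in G}\frac{V_{m,\ell}}{x-f_\ell}+(\text{a polynomial of degree at most }w_{j-1}).
\end{align}
The log contains the queries and the shared updates of the sessions that have written in this stage.

\emph{Writing phase:} In stage $j$, the user uploads a sharing of $\Delta_t$ on each $w_j$-group. The databases append these sharings and the query to the log. Let $u^{[t]}_\ell(x)$ denote the sharing on the group that contains $\ell$. The cost is $R/w_j$ per position.

\emph{Reading phase:} Let $G$ be the table group containing $\ell$. In stage $1$ put $b_{m,\ell}=B_{m,G}$, and in stage $j\geq2$ put
\begin{align}
b_{m,\ell}(x)=B_{m,G}(x)\,(x-f_\ell)\prod_{i\in G\setminus\{\ell\}}\frac{x-f_i}{f_\ell-f_i}.
\end{align}
Since $w_{j-1}+K=w_j+1$, in either case $b_{m,\ell}$ is a polynomial of degree at most $w_j+1$ with value $V_{m,\ell}$ at $f_\ell$. Therefore
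\begin{align}
P_{m,\ell}(x)=b_{m,\ell}(x)+(x-f_\ell)\sum_{s\in\mathrm{log}}Q^{[s]}_{m,\ell}(x)\,u^{[s]}_\ell(x)
\end{align}
is a polynomial of degree at most $w_j+1$, and $P_{m,\ell}(f_\ell)$ is the current parameter $W_{m,\ell}$. Database $n$ can compute $P_{m,\ell}(\alpha_n)$ from its own content. For each $r_j$-group $G$, the databases return
\begin{align}\label{answer}
\sum_{\ell\in G}\sum_{m=1}^MQ^{[t]}_{m,\ell}P_{m,\ell}
=\sum_{\ell\in G}\frac{W_{\theta_t,\ell}}{x-f_\ell}+(\text{a polynomial of degree at most }w_j+1).
\end{align}
Multiplied by $\prod_{\ell\in G}(x-f_\ell)$, this is a polynomial of degree at most $r_j+w_j+1=R-1$. The $R$ answers determine it, and hence the residues $W_{\theta_t,\ell}$. The cost is $R/r_j$ per position.

\emph{Merging:} At the end of stage $j<J$, the databases compute, for each $m$ and each $K$-group $G$,
\begin{align}
B^{\mathrm{new}}_{m,G}=\tilde B_{m,G}+\sum_{\ell\in G}\sum_{s\in\mathrm{log}}Q^{[s]}_{m,\ell}\,u^{[s]}_\ell.
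\end{align}
Here $\tilde B_{m,G}=\sum_{\ell\in G}b_{m,\ell}/(x-f_\ell)$ if $j=1$, and $\tilde B_{m,G}=B_{m,G}$ otherwise. The new function has at most simple poles, at the points $f_\ell$ with $\ell\in G$, and its residues are $W_{m,\ell}$. Its polynomial part has degree at most $w_j$. This is the form \eqref{table} for stage $j+1$. The old table and the log are erased. Merging needs no communication.

\emph{Rewriting:} In the last reading phase of stage $J$, the databases also return $\sum_{\ell\in G}P_{m,\ell}/(x-f_\ell)$ for every $m$ and every $(r_J+1)$-group $G$. The polynomial part has degree at most $w_J$, so the user decodes the whole segment as in \eqref{answer}. It uploads a sharing of these values on each $(w_1+1)$-group of each submodel. These sharings replace the table, and the log is erased. The update of this session becomes the first log entry of stage $1$.

\emph{Staggering:} We use $J\tau$ segments of equal length, one at each point of the cycle. Every session then rewrites exactly one segment, and has cost
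\begin{align}\label{cost}
C_T=\frac1J\sum_{j=1}^J\left(\frac R{r_j}+\frac R{w_j}\right)+\frac{M}{J\tau}\left(\frac R{r_J+1}+\frac R{w_1+1}\right).
\end{align}
Between sessions, the segments in stage $j$ have logs of lengths $1,\dotsc,\tau$. Apart from queries, whose total length is independent of $L$, each database therefore stores at most $h_0ML$ symbols, where
\begin{align}\label{store}
h_0=\frac1J\left(\frac1{w_1+1}+\frac{J-1}{K}\right)+\frac{\tau+1}{2MJ}\sum_{j=1}^J\frac1{w_j}.
\end{align}

\emph{Privacy and security:} Initially all logs are empty. The tables in stage $1$ are sharings, and the other tables have independent uniform constants as their polynomial parts. Every symbol that a database holds initially or receives later is thus masked by its own fresh uniform symbol. For any fixed inputs, these symbols are independent and uniform. The rest of the view is a function of them, so the requirement holds.

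The scheme is fixed-code linear. The answers \eqref{answer} form $A$, and the answers used for rewriting form $Y$.

\subsection{Storage Mechanism}

\subsubsection{Submodel Partitioning}

The cost \eqref{cost} is achievable on the $N$ given databases whenever there is an $h$ with
\begin{align}\label{fit}
h>h_0\qquad\text{and}\qquad p(h)\geq Rh.
\end{align}
Indeed, we can then choose $0\leq x_n\leq\min\{\mu(n)/h,1\}$ with $\sum_nx_n=R$. The vertices of the polytope $\{x\in[0,1]^N:\sum_nx_n=R\}$ are the indicator vectors of $R$-subsets. Hence $(x_n)$ is a convex combination of such vectors, with weights $\eta_i$; this is the placement used in \cite{hetero,utah,VU}. Run the scheme independently on subset $i$ for a fraction $\eta_i$ of each submodel, padding with a bounded number of zeros for divisibility. Database $n$ stores $x_nh_0ML+O(1)$ symbols as $L\to\infty$. This fits for large $L$, because $x_nh_0<\mu(n)$.

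\subsubsection{Choice of the Coding Parameters}

Write $\bar p=p(h)$ and $a=6^{1/3}$, and set
\begin{gather}
R=\lfloor\bar p/h\rfloor,\qquad K=\lceil2/h\rceil+1,\qquad\gamma=\frac{K-1}{R},\qquad J=\lceil a\bar p^{-2/3}/\gamma\rceil,\\
w_1=\left\lfloor\frac{R-2-(J-1)(K-1)}2\right\rfloor,\qquad\tau=\lfloor Mhw_1\rfloor-1.
\end{gather}
All estimates below are for $\bar p\to\infty$, uniformly in $h\in(0,1]$ and $M$. We have $2/\bar p\leq\gamma\leq(2+h)/(\bar p-1)$, so $J\gamma\sim a\bar p^{-2/3}$. It follows that $w_j\sim r_j\sim R/2$ for all $j$, that $\tau\sim M\bar p/2$, and that $K\leq w_1+1$ for large $\bar p$. The first term of \eqref{store} is then at most $1/K<h/2$. The second is at most $(\tau+1)/(2Mw_1)\leq h/2$. Hence \eqref{fit} holds.

Put $\xi_j=(w_j-r_j)/(R-2)$. Then
\begin{align}
\frac R{r_j}+\frac R{w_j}=\frac{4R}{(R-2)(1-\xi_j^2)},\qquad w_j-r_j=(2j-1-J)(K-1)-\iota,
\end{align}
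where $\iota\in\{0,1\}$ does not depend on $j$. The mean of $(w_j-r_j)^2$ is $(J^2-1)(K-1)^2/3+\iota$, and $\max_j|\xi_j|\to0$. So the first term of \eqref{cost} is
\begin{align}
4+(1+o(1))\left(\frac{8h}{\bar p}+\frac{4a^2}{3}\bar p^{-4/3}\right).
\end{align}
The second term is
\begin{align}
\frac{8+o(1)}{J\bar p}\leq(1+o(1))\frac{8(2+h)}{a}\bar p^{-4/3}.
\end{align}
Finally, $h\bar p^{-4/3}=o(h/\bar p)$ and $4a^2/3+16/a=4\cdot6^{2/3}$. This proves Theorem~\ref{thm1}.

\subsection{Example}

Let $N=1000$, $\mu(n)=0.05$ and $M\geq3$. Take $R=1000$, $J=3$, $K=49$, $w_1=451$ and $\tau=35M$. Then $(w_j)=(451,499,547)$ and $(r_j)=(547,499,451)$. Equations \eqref{store} and \eqref{cost} give $h_0<0.05$ and $C_T<4.076$. By \eqref{old}, every mixture of the earlier schemes costs more than $4.085$. At this size the gain is still small.

\section{Converse for Fixed-Code Linear Schemes}

This section proves Theorem~\ref{thm2} from three lemmas, whose proofs are in the appendices.

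Uploads and answers lie in spaces $V=\bigoplus_nV_n$ with one summand per database. A \emph{box} is a subspace of the form $\bigoplus_nP_n$ with $P_n\subseteq V_n$. A linear map between such spaces is \emph{local} if it is block diagonal with respect to $n$. For a subspace $\cC\subseteq V$ and $\lambda\in[0,1]$, let $\cC[\lambda]$ be the smallest box $P$ that maximizes $\dim(\cC\cap P)-\lambda\dim P$.

\begin{lemma}\label{lem1}
The box $\cC[\lambda]$ exists and has the following properties.
\begin{enumerate}
\item[(a)] It is decreasing and right continuous in $\lambda$. The box $\cC[0]$ is the smallest one containing $\cC$, and $\cC[1]=0$. At a jump point $x$, the drop in $\dim(\cC\cap\cC[\lambda])$ is $x$ times the drop in $\dim\cC[\lambda]$.
\item[(b)] $(\cC_1\oplus\cC_2)[\lambda]=\cC_1[\lambda]\oplus\cC_2[\lambda]$, in the direct sum of the ambient spaces.
\item[(c)] Let $\Gamma:V\to V'$ be local, let $\Lambda$ be a linear map on $V'$ with kernel $\cI$, and let $\lambda'\in[0,1]$. Let $\bar\Gamma$ be $\Gamma$ followed by reduction modulo $\cI[\lambda']$, and put $\rho=\dim\bar\Gamma(\cC[\lambda])$. Then
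\begin{align}\label{sandwich}
\lambda\rho\leq\dim\bar\Gamma(\cC\cap\cC[\lambda])\leq\lambda'\rho+\rank(\Lambda\Gamma|_{\cC}).
\end{align}
The first inequality is strict if $\rho>0$.
\end{enumerate}
\end{lemma}

Fix a fixed-code linear scheme with $M\geq3$, and a number $e>0$ with $C_T\leq4+e$. Let $\cC_s$ be the image of $E_s$, and let $\cI_t=\ker\Lambda_t$. An update can be read back in the next session, so $E_s(\Delta,Z)$ determines $\Delta$. Let $\pi_s:\cC_s\to\F_q^L$ be the resulting linear surjection. Define
\begin{align}
g_s(\lambda)=\frac{\dim\pi_s(\cC_s\cap\cC_s[\lambda])}{L},\qquad k_t(\lambda)=\frac{\dim\Lambda_t(\cI_t[\lambda])}{L}.
\end{align}
These functions take values in $[0,1]$ and do not depend on indices or queries. By Lemma~\ref{lem1}(a), there is a probability measure $c_s$ on $(0,1]$ with $c_s((\lambda,1])=g_s(\lambda)$. It describes how the update is spread over parts of the code with different rates. The next lemma shows that a cost close to $4$ forces these rates to be near $1/2$, and to match those of the next read.

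\begin{lemma}\label{lem2}
We have $y\leq e$, and for every $s$,
\begin{align}
g_s\leq k_{s+1},\qquad\int_0^1(k_{s+1}-g_s)\,d\lambda\leq\frac e4,\qquad\int(1-2x)^2\,dc_s(x)\leq e.
\end{align}
Moreover, each of the $N$ components of $\cC_s[0]$ has dimension at most $eL$.
\end{lemma}

Limited storage, on the other hand, forces a shift between the rates of writing and reading.

\begin{lemma}\label{lem3}
Let $T$ be a positive integer and $\delta=1/T$. If $\kappa>0$ and $\kappa+2\delta\leq1/2$, then
\begin{align}\label{shift}
\inf_s\int_{1/2-\kappa}^{1/2+\kappa}\big(g_s(\lambda)-k_{s+1}(\lambda+\delta)\big)\,d\lambda\leq24\kappa Ty+18\delta^2p(Te/3).
\end{align}
\end{lemma}

To prove the theorem, we may assume that $e\leq10^{-5}$. Put
\begin{align}
\kappa=2\sqrt e,\qquad T=\lfloor e^{-3/4}/14\rfloor,\qquad h=Te/3\leq1.
\end{align}
Then $T\geq e^{-3/4}/15\geq e^{-1/2}$, so $\delta\leq\sqrt e$ and Lemma~\ref{lem3} applies. Since $g_s$ is decreasing,
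\begin{align}
\int_{1/2-\kappa}^{1/2+\kappa}\big(g_s(\lambda)-g_s(\lambda+\delta)\big)\,d\lambda
\geq\delta\,c_s\big((\tfrac12-\kappa+\delta,\tfrac12+\kappa]\big)\geq\frac{3\delta}4.
\end{align}
The last step is Markov's inequality with Lemma~\ref{lem2}, since $(1-2x)^2\geq4e$ outside this interval. By Lemma~\ref{lem2} again, the left side of \eqref{shift} is at least $3\delta/4-e/4$. Multiplying by $T$ gives
\begin{align}\label{final}
\frac34\leq\frac{Te}4+48T^2y\sqrt e+\frac{18\,p(h)}T.
\end{align}
As $y\leq e$, the first two terms on the right sum to at most $e^{1/4}/56+48/196<1/4$. Hence $p(h)\geq T/36\geq e^{-3/4}/540$, and
\begin{align}
\cE(\mu)\leq\frac h{p(h)}+p(h)^{-4/3}\leq(12+540^{4/3})\,e\leq10^5e.
\end{align}
This holds for every $e\in(0,10^{-5}]$ with $e\geq C_T-4$. Since $\cE(\mu)\geq1/N>0$, the lower bound follows. If $\cE(\mu)$ is small, any $h$ that attains the infimum within a factor $2$ has $p(h)\geq p_0$, so Theorem~\ref{thm1} gives the matching upper bound. This proves Theorem~\ref{thm2}.

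\begin{remark}
If $y=0$, we can take $T=\lfloor1/e\rfloor$ in \eqref{final}, which gives $p\geq T/36$. Within this class, an excess of $o(1/p)$ is therefore impossible without writing back.
\end{remark}

\section{Proposed Scheme: Reading with a Directory}

This section proves Theorem~\ref{thm3}. In the first half of a cycle the databases store past uploads, and in the second half they store future answers. The content thus grows and then shrinks, which keeps its average small.

\subsection{Submodel Encoding}

For a large integer $v$, give database $n$ a set of $v_n=\lfloor v\min\{\mu(n),h\}/h\rfloor$ coordinates. Reduce one $v_n$ by $1$ if necessary, so that $\sum_nv_n=2K+v$ for an integer $K$. As $v\to\infty$,
\begin{align}\label{limits}
\frac{v_n}K\to\frac{2\min\{\mu(n),h\}}{p'},\qquad\frac{2K+v}K\to\frac{2p(h)}{p'}.
\end{align}
Since $p'>2$, we may assume that $v_n\leq K$ for all $n$. Take distinct $\alpha_1,\dotsc,\alpha_N$, and let $\mathbf G$ be the diagonal matrix equal to $\alpha_n$ on the coordinates of database $n$.

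We need a $K\times(2K+v)$ matrix $\mathbf H$ such that $\binom{\mathbf H}{\mathbf{HG}}$ has rank $2K$ after the columns of any one database are deleted. After such a deletion, at least $2K$ columns remain. List $2K$ of them database by database. Columns $i$ and $i+K$ of the list belong to different databases. If both are the $i$th unit vector in $\mathbf H$, for all $i\leq K$, the corresponding minor is, up to sign, a product of differences of distinct $\alpha_n$. This minor is thus a nonzero polynomial in the entries of $\mathbf H$. Over a large field, some $\mathbf H$ makes all $N$ such minors nonzero.

A \emph{codeword} for $b\in\F_q^K$ is a uniformly random $x$ with $\mathbf Hx=0$ and $\mathbf{HG}x=b$. By the rank condition, the part of $x$ at any one database is uniform.

Suppose that codewords $x_1,x_2,\dotsc$ for $b_1,b_2,\dotsc$ are stored. To \emph{select} $i$, the user sends the coefficients $z_j+\alpha_n\one\{j=i\}$ to database $n$, with fresh uniform $z_j$. The databases then compute their parts of
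\begin{align}
x'=\mathbf Gx_i+\sum_jz_jx_j,\qquad\text{which satisfies}\quad\mathbf Hx'=b_i.
\end{align}
To select nothing, the user omits the indicator, and then $\mathbf Hx'=0$. In both cases the coefficients at one database are uniform.

\subsection{PRUW Scheme}

Consider $K$ positions of every submodel. Longer segments reuse the same coefficients and directory, with independent codewords. A cycle has $2\tau$ sessions, and starts with one codeword per submodel. The directory records where the current value of each submodel is. It is kept as two additive shares at two databases. Each user downloads both shares and replaces them with fresh ones.

\begin{enumerate}
\item In sessions $1,\dotsc,\tau$, the user selects the latest codeword of $W_\theta$ and downloads the result. It uploads a codeword for $W_\theta+\Delta$, which is appended.
\item At the end of session $\tau$, the user picks a uniformly random injection of the submodels into $M+\tau$ \emph{cells}. For each cell, it selects the latest codeword of the submodel assigned to it, or nothing. The databases keep the resulting vectors, one per cell, and erase the codewords.
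\item In sessions $\tau+1,\dotsc,2\tau-1$, the user names the cell of $W_\theta$ and downloads it. This cell is deleted. The user picks a new cell uniformly among the remaining unassigned ones, and uploads a codeword $x$ for $W_\theta+\Delta$. It selects $x$ for the new cell, and nothing for each other cell, from the list consisting of $x$ alone. The databases add the results to the respective cells.
\item In session $2\tau$, the user downloads all $M+1$ remaining cells. It uploads $M$ codewords for the updated model, which replace the cells.
\end{enumerate}

In step 3 at least $M+1$ cells remain and $M-1$ are assigned, so a new cell exists. Applying $\mathbf H$ to a cell always gives the current value of its submodel, or zero if it is unassigned. This proves correctness.

For privacy, fix all inputs. Given the cells named so far, the assignment is a uniform injection into the remaining cells. This is true after step 2. It stays true when the cell of $W_\theta$ is revealed and deleted and a uniform free cell replaces it. Each named cell is therefore uniform among the remaining ones, whatever the indices are. Everything else that a database receives is masked by fresh uniform symbols.

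Stagger $2\tau$ segments as before, initializing them by dummy sessions with zero updates. After session $i$ of its cycle, a segment holds $M+\min\{i,2\tau-i\}$ vectors. The average is $M+\tau/2$. A cycle transfers at most $2(2\tau+M)$ vectors of length $2K+v$. As $L\to\infty$, the storage fraction of database $n$ and the cost of each session are thus at most
\begin{align}
\frac{v_n}K\left(1+\frac{\tau}{2M}\right)\qquad\text{and}\qquad\frac{2(2K+v)}K\left(1+\frac M{2\tau}\right).
\end{align}
By \eqref{limits}, the constraints hold if $\tau/M<p'-2$ and $v$ is large. For large $M$, the ratio $\tau/M$ can be taken arbitrarily close to $p'-2$. This proves Theorem~\ref{thm3}.

\section{Discussion and Conclusions}

Letting the code rate change with time reduces the storage penalty of PRUW from order $1/p$ to order $p^{-4/3}$, in the sense of Theorem~\ref{thm1}. For fixed-code linear schemes with $M\geq3$, the quantity $\cE(\mu)$ determines the optimal excess over $4$ up to a constant factor whenever it is small.

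Three questions remain open. The constants in Theorems~\ref{thm1} and~\ref{thm2} are far apart. The converse does not cover nonlinear schemes, codes that depend on indices or queries, or schemes that use the same downloaded symbols both for decoding and for writing back. Finally, we do not know whether the costs in Theorem~\ref{thm3} can be reached in small systems without a directory.

\appendix

\section{Proof of Lemma~\ref{lem1}}

Put $\psi_\lambda(P)=\dim(\cC\cap P)-\lambda\dim P$. Boxes are closed under sums and intersections, and
\begin{align}\label{super}
\psi_\lambda(P+P')+\psi_\lambda(P\cap P')\geq\psi_\lambda(P)+\psi_\lambda(P').
\end{align}
So the maximizers are closed under intersection, and a smallest one exists.

(a) Let $\lambda<\lambda'$, $P=\cC[\lambda]$ and $P'=\cC[\lambda']$. Then
\[
\psi_{\lambda'}(P+P')-\psi_{\lambda'}(P)\leq\psi_\lambda(P+P')-\psi_\lambda(P)\leq0.
\]
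By \eqref{super}, $P\cap P'$ maximizes $\psi_{\lambda'}$, so $P'\subseteq P$. There are finitely many boxes. Hence the values of $\cC[\lambda]$ just to the left and just to the right of a point $x$ both maximize $\psi_x$. This gives right continuity and the ratio of the drops. The cases $\lambda=0$ and $\lambda=1$ follow from the definition.

(b) Given a box $P$ in the direct sum, let $P_1$ be its intersection with the first space and $P_2$ its projection to the second. Both are boxes. We have $\dim P=\dim P_1+\dim P_2$ and
\[
\dim((\cC_1\oplus\cC_2)\cap P)\leq\dim(\cC_1\cap P_1)+\dim(\cC_2\cap P_2).
\]
Thus $\cC_1[\lambda]\oplus\cC_2[\lambda]$ is a maximizer, and no maximizer has smaller dimension.

(c) Comparing $\cC[\lambda]$ with the box $\cC[\lambda]\cap\ker\bar\Gamma$ gives the first inequality. If $\rho>0$, the latter box is smaller and so is not a maximizer, which gives strictness.

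For the second inequality, let $D=\cI[\lambda']$ and $D'=D+\Gamma(\cC[\lambda])$. Then $D'$ is a box, and optimality of $D$ gives $\dim(\cI\cap D')-\dim(\cI\cap D)\leq\lambda'\rho$. The kernel of $\Lambda\Gamma$ in $\cC\cap\cC[\lambda]$ has codimension at most $\rank(\Lambda\Gamma|_\cC)$. It is mapped by $\Gamma$ into $\cI\cap D'$, so its image modulo $D$ has dimension at most $\lambda'\rho$.

\section{Proof of Lemma~\ref{lem2}}

For $s<t$ and fixed queries, let $\Gamma_{t,s}$ be the linear map from $U^{[s]}$ to $A^{[t]}$ when the initial storage and all other uploads are set to zero. It is local, and its $n$th block is a function of $Q_n^{[1:t]}$. By privacy, the joint distribution of the $n$th blocks of these maps does not depend on the index sequence.

Vary $(\Delta_s,Z_s)$ with the queries and everything earlier fixed. By correctness, $\Lambda_{s+1}\Gamma_{s+1,s}$ restricted to $\cC_s$ is zero if $\theta_s\neq\theta_{s+1}$, and equals $\pi_s$ if $\theta_s=\theta_{s+1}$. In the first case, \eqref{sandwich} with $\lambda'=\lambda$ forces $\rho=0$, that is,
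\begin{align}
\Gamma_{s+1,s}(\cC_s[\lambda])\subseteq\cI_{s+1}[\lambda].
\end{align}
This inclusion consists of one condition on each block, and each condition holds with probability one. By privacy, it also holds with probability one in the second case. There it gives $\pi_s(\cC_s\cap\cC_s[\lambda])\subseteq\Lambda_{s+1}(\cI_{s+1}[\lambda])$. Hence $g_s\leq k_{s+1}$.

Define measures $\sigma$ and $\beta$ on $(0,1]$ by $\sigma((\lambda,1])=\dim\cC_s[\lambda]/L$ and $\beta((\lambda,1])=\dim\cI_{s+1}[\lambda]/L$. Their masses are at most $u$ and $d$. By Lemma~\ref{lem1}(a), $k_{s+1}(\lambda)=\int_{(\lambda,1]}(1-x)\,d\beta$, so
\begin{align}\label{readbound}
4\int_0^1k_{s+1}\,d\lambda=\int4x(1-x)\,d\beta\leq d.
\end{align}
The drop of $g_s$ at $x$ is at most $x\sigma(\{x\})$. So $\nu=x\sigma-c_s$ is a nonnegative measure, with $\nu\leq\sigma$ and $c_s\leq\sigma$. Its mass is $\dim\cC_s/L-1$. Using $1=(1-2x)^2+4x(1-x)$ and $\int x\,dc_s=\int_0^1g_s\,d\lambda$, we get
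\begin{align}
u\geq\int(1-2x)^2d\sigma+4\int(1-x)\,d\nu+4-4\int_0^1g_s\,d\lambda.
\end{align}
Together with \eqref{readbound} and $d+y+u\leq4+e$, this yields
\begin{align}\label{slack}
e\geq y+\int(1-2x)^2d\sigma+4\int(1-x)\,d\nu+4\int_0^1(k_{s+1}-g_s)\,d\lambda.
\end{align}
All terms are nonnegative. This proves every claim but the last.

Since $(1-2x)^2+4(1-x)\geq1$, \eqref{slack} also gives $yL+\dim\cC_s-L\leq eL$. Let $\Delta_s$ be uniform and independent of the other inputs, and put $X=E_s(\Delta_s,Z_s)$. The $n$th component of $\cC_s[0]$ has dimension $H(X_n)$. Now $X_n$ is a function of $(U_n^{[s]},Y^{[s]})$, and $U_n^{[s]}$ is independent of $\Delta_s$. Hence $I(X_n;\Delta_s)\leq yL$. Also $H(X_n|\Delta_s)\leq H(X|\Delta_s)=\dim\cC_s-L$. Adding these gives $H(X_n)\leq eL$.

\section{Proof of Lemma~\ref{lem3}}

Let $m=M-2$, so that $M\leq3m$. In this proof, dimensions and ranks are measured in units of $mL$. Take the $2Tm$ sessions after a time $t_0$, and cut them into $T$ \emph{early} windows followed by $T$ \emph{late} windows, each of $m$ sessions. With $s$ ranging over early sessions and $t$ over late ones, put
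\[
\Gamma=(\Gamma_{t,s}),\qquad\cC=\bigoplus_s\cC_s,\qquad\Lambda=\bigoplus_t\Lambda_t,\qquad\cI=\ker\Lambda.
\]
By Lemma~\ref{lem1}(b), $\cC[\lambda]$ and $\cI[\lambda]$ split over sessions. The $n$th block of $\Gamma$ factors through the vector held by database $n$ at the midpoint, so its rank is at most $3\mu(n)$. With the last claim of Lemma~\ref{lem2}, the decreasing function $z(\lambda)=\dim\Gamma(\cC[\lambda])$ therefore satisfies
\begin{align}\label{z}
z(0)\leq\sum_n\min\{3\mu(n),Te\}=3p(Te/3).
\end{align}

\emph{Index sequences.} Fix the indices up to time $t_0$. In the \emph{null sequence}, all early indices are $M-1$ and all late indices are $M$. Sequence $(j,l)$ is the same, except that early window $j$ and late window $l$ each run through $1,\dotsc,m$.

Fix a sequence and the queries, and vary the early pairs $(\Delta_s,Z_s)$. Let $X\in\cC$ be the resulting change in $(E_s(\Delta_s,Z_s))_s$. By correctness, the submodels decoded in the late sessions change by $\Pi X$. For the null sequence, $\Pi=0$. For sequence $(j,l)$, the map $\Pi$ sends $\pi_sX_s$, for each $s$ in window $j$, to the session of window $l$ with the same index, and is zero elsewhere.

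By linearity, the same change equals $\Lambda\Gamma X$ plus a linear function of the changes in the $2Tm$ downloads $Y$. Those changes are linear in $X$. Hence
\begin{align}\label{defect}
\rank\big(\Lambda\Gamma|_\cC-\Pi\big)\leq\varphi:=2Ty.
\end{align}

\emph{One pair of windows.} Fix $\lambda$ with $|\lambda-1/2|\leq\kappa$. Let $\bar\Gamma$ be $\Gamma$ modulo $\cI[\lambda+\delta]$, and let $\rho=\rho(\lambda)$ be its rank on $\cC[\lambda]$. Let $\rho_j$ be this rank with early window $j$ deleted, and $\rho^l$ the rank with late window $l$ deleted. By submodularity of rank,
\begin{align}\label{submod}
\sum_{j=1}^T(\rho-\rho_j)\leq\rho,\qquad\sum_{l=1}^T(\rho-\rho^l)\leq\rho.
\end{align}

Consider sequence $(j,l)$. Let $\mathcal S=\bar\Gamma(\cC\cap\cC[\lambda])$, and let $\mathcal Z\subseteq\mathcal S$ be the corresponding space with early window $j$ deleted. The first inequality of \eqref{sandwich} gives $\dim\mathcal Z\geq\lambda\rho_j$.

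Deleting late window $l$ makes $\Pi$ zero. By \eqref{defect} and the second inequality of \eqref{sandwich}, the projection of $\mathcal S$ to the other late windows has dimension at most $(\lambda+\delta)\rho^l+\varphi$. The kernel of this projection on $\bar\Gamma(\cC[\lambda])$ has dimension $\rho-\rho^l$. Since $\rho^l\leq\rho$ and $\lambda\leq1$, we obtain
\begin{align}\label{upper}
\dim\mathcal S-\dim\mathcal Z\leq\delta\rho+(\rho-\rho_j)+(\rho-\rho^l)+\varphi.
\end{align}

For a lower bound, let $\bar\Lambda$ be the map induced by $\Lambda$ when its values are taken modulo $\Lambda(\cI[\lambda+\delta])$. Let $g^{(j)}$ and $k^{(l)}$ be the averages of $g_s$ and $k_t$ over the two windows. Modulo this subspace, $\Pi$ has rank at least $g^{(j)}(\lambda)-k^{(l)}(\lambda+\delta)$ on $\cC\cap\cC[\lambda]$. It vanishes on the early windows other than $j$. So \eqref{defect} gives
\[
\dim\bar\Lambda\mathcal S\geq g^{(j)}(\lambda)-k^{(l)}(\lambda+\delta)-\varphi,\qquad\dim\bar\Lambda\mathcal Z\leq\varphi.
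\]
Since $\dim\bar\Lambda\mathcal S-\dim\bar\Lambda\mathcal Z\leq\dim\mathcal S-\dim\mathcal Z$, it follows from \eqref{upper} that
\begin{align}\label{pair}
g^{(j)}(\lambda)-k^{(l)}(\lambda+\delta)\leq3\varphi+\delta\rho+(\rho-\rho_j)+(\rho-\rho^l).
\end{align}

\emph{Averaging.} Each of $\rho,\rho_j,\rho^l$ is a sum over $n$ of a fixed function of the $n$th block of $\Gamma$. By privacy, its expectation under sequence $(j,l)$ equals its expectation $\mathbb E_0$ under the null sequence. Take expectations in \eqref{pair}, average over $j$ and $l$, and use \eqref{submod}. With $\bar g$ and $\bar k$ denoting averages over all early and all late sessions,
\begin{align}\label{avg}
\bar g(\lambda)-\bar k(\lambda+\delta)\leq3\varphi+3\delta\,\mathbb E_0\rho(\lambda).
\end{align}

Under the null sequence, apply \eqref{sandwich} with the parameters $\lambda+2\delta$ and $\lambda+\delta$. By \eqref{defect}, $\bar\Gamma$ has rank at most $\varphi/\delta$ on $\cC[\lambda+2\delta]$. Therefore
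\[
\rho(\lambda)\leq z(\lambda)-z(\lambda+2\delta)+\varphi/\delta.
\]
The integral of $z(\lambda)-z(\lambda+2\delta)$ over $|\lambda-1/2|\leq\kappa$ is at most $2\delta z(0)$. Integrating \eqref{avg} and using \eqref{z},
\begin{align}
\int_{1/2-\kappa}^{1/2+\kappa}\big(\bar g(\lambda)-\bar k(\lambda+\delta)\big)\,d\lambda\leq12\kappa\varphi+18\delta^2p(Te/3).
\end{align}
Finally, average over $t_0=0,\dotsc,t_1-1$. All $g_s$ and $k_t$ take values in $[0,1]$. So the averaged left side differs by $O(Tm/t_1)$ from the average, over $s=1,\dotsc,t_1$, of the integral in \eqref{shift}. Letting $t_1\to\infty$ proves the lemma.

\end{document}
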